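# AN INERTIAL ALGORITHM FOR SPLIT VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS WITH ERRORS THAT VANISH ONLY IN CESÀRO MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent split variational inclusion and fixed point problem in real Hilbert spaces, for a demicontractive mapping $S$ with $I-S$ demiclosed at zero. Every operator is evaluated with an error, which need not be random, small or bounded. For any prescribed null sequence $\{\eta_n\}$, we give an inertial algorithm that converges strongly whenever the Cesàro means of the errors, of some unknown order, are $O(\eta_n)$. It evaluates each operator once per iteration and uses no operator norm. No deterministic method works for all null sequences at once. If the $r$-fold partial sums of the errors are $o(n^\sigma)$, $0\le\sigma<r$, suitable parameters make the best residual among $n$ iterates $o(n^{-(r-\sigma)/(2r+1)})$. For $r\ge2$ these parameters use bounds on the operator norm and the demicontractivity constant. This rate is optimal among deterministic methods in infinite dimension. Our argument also gives an inexact version of the theorem of Alakoya, Jolaoso and Mewomo which contains that theorem.

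*2020 Mathematics Subject Classification.* 47H10, 47J25, 65J15.

*Key words and phrases.* Split variational inclusion, inertia, inexact evaluations, Cesàro means, strong convergence, lower bounds.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i$ be maximal monotone on $H_i$. The Split Variational Inclusion Problem (SVIP), which goes back to Moudafi [14], asks for $x\in H_1$ with
$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).\tag{1}$$
We write $\Gamma$ for its solution set and $J_i=(I+\lambda B_i)^{-1}$, where $\lambda>0$ is fixed. Byrne et al. [6] treated (1) by the iteration $x_{n+1}=J_1(x_n-\gamma A^*(I-J_2)Ax_n)$ with $0<\gamma<2/\|A\|^2$. Tang [17] found a stepsize that avoids $\|A\|$.

Given also $S:H_1\to H_1$, put $\Omega=\Gamma\cap\operatorname{Fix}(S)$. As in Yamada [19] and Marino and Xu [13], a Lipschitz, strongly monotone operator $D$ selects one point $\hat x\in\Omega$ through
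$$\langle D\hat x,x-\hat x\rangle\ge0\quad\text{for all }x\in\Omega.\tag{2}$$
Alakoya, Jolaoso and Mewomo [1] took $D=G-\beta f$. Here $G$ is bounded, linear and strongly positive with coefficient $\mu$, $f$ is a contraction with constant $k_f$, and $0<\beta<\mu/k_f$. With $g(x)=\frac12\|(I-J_2)Ax\|^2$ and $F(x)=A^*(I-J_2)Ax$, their method reads as follows.

**Algorithm 1.1.**
$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
u_n&=J_1(w_n-\tau_nF(w_n)),\qquad \tau_n=\frac{\rho_ng(w_n)}{\|F(w_n)\|^2+\|(I-J_1)w_n\|^2},\\
x_{n+1}&=\alpha_n\beta f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nG)Su_n,
\end{aligned}$$
where $\tau_n=0$ if the denominator vanishes.

Their main theorem [1, Theorem 3.5] gives $x_n\to\hat x$ for quasi-nonexpansive $S$ with $I-S$ demiclosed at zero. It assumes that $\inf\rho_n(4-\rho_n)>0$, that $\beta_n$ stays away from $0$ and $1$, and that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Later work includes demicontractive mappings for split feasibility (Berinde [4]) and split inclusions with error terms (Tianchai [18]).

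The theorem of [1] assumes exact evaluations, and an error $(-1)^n$ in one resolvent already destroys its conclusion (Example 5.1). Deterministic results on inexact anchored iterations usually restrict the norms of the errors, for instance by summability [8, 9]. For nonexpansive mappings, martingale noise is treated by Bravo and Cominetti [5]. Yang et al. [20] obtain a near-optimal residual rate in that setting, with bias measured by the sum of its norms.

Here we restrict only iterated sums of the errors. We allow errors in all of $A$, $A^*$, $J_1$, $J_2$, $S$ and $D$, a demicontractive $S$, and arbitrary bounded inertial parameters. Under Condition A below, we prove the following.

1. For each null sequence $\{\eta_n\}$, one choice of parameters, independent of the operators, gives $x_n\to\hat x$ whenever each error sequence has Cesàro means $O(\eta_n)$ of some order (Theorem 3.5 and Corollary 1).
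2. If the $r$-fold sums of the errors are $o(n^\sigma)$, $0\le\sigma<r$, suitable parameters also give a best residual $o(n^{-(r-\sigma)/(2r+1)})$ (Corollary 2). For $r\ge2$ this requires either bounds on $\|A\|$ and the demicontractivity constant, or a logarithmically stronger error bound.
3. No deterministic method can dispense with a prescribed $\{\eta_n\}$, or improve the rate in $\ell^2$ (Theorem 3.7).

Theorem 3.6 applies the same analysis to Algorithm 1.1 and contains [1, Theorem 3.5]. We know of no earlier version of statements 1 and 2 for errors of arbitrary order, or of the matching rate bound.

Several ideas are borrowed. Pathwise conditions on sums of errors come from Kushner and Clark [11]. Our auxiliary sequence is a form of perturbed iterate analysis [12]. For gradient descent with anticorrelated noise, Koloskova et al. [10] obtain the trade-off $1/(\gamma n)+\gamma^2$, which corresponds to our case $r=1$, $\sigma=0$. Suppressing $r$th differences by a smooth average is the principle of Sigma–Delta quantization [7]. The rate lower bound builds on the resisting oracle of Nemirovski and Yudin [15], and the other impossibility statement is in the spirit of Bakushinskii [2].

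## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The letter $C$ denotes constants independent of $n$.

**Definition 2.1.** Let $\kappa\in[0,1)$. A mapping $S$ with fixed points is *$\kappa$-demicontractive* if
$$2\langle x-Sx,x-p\rangle\ge(1-\kappa)\|x-Sx\|^2\quad\text{for all }x\text{ and all }p\in\operatorname{Fix}(S).\tag{3}$$
It is *quasi-nonexpansive* if this holds with $\kappa=0$, that is, if $\|Sx-p\|\le\|x-p\|$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

The set $\operatorname{Fix}(S)$ consists exactly of the points $p$ satisfying the inequality in (3) for all $x$, so it is closed and convex. We use these standard facts [3]:

- $J_i$ and $I-J_i$ are firmly nonexpansive, $\operatorname{Fix}(J_i)=B_i^{-1}(0)$, and $I-J_i$ is demiclosed at zero.
- Problem (2) has a unique solution when $\Omega$ is nonempty, closed and convex.

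For a sequence $e=\{e_n\}_{n\ge1}$, extended by zero to $n\le0$, put
$$(\nabla e)_n=e_n-e_{n-1},\qquad(\Sigma e)_n=\sum_{k\le n}e_k.$$
These operations are inverse to each other. The *Cesàro means of order $r$* are $(\Sigma^re)_n/\binom{n+r-1}{r}$.

**Lemma 2.2.** *Let $c$ be a scalar sequence and $s$ a vector sequence. Then*
$$c_n(\nabla^rs)_n=\sum_{i=0}^r(\nabla^{r-i}u^i)_n,\qquad\text{where } u^i_n=(-1)^i\binom ri(\nabla^ic)_{n+r}\,s_n .$$

*Proof.* Let $U$ and $V$ be the backward shifts acting on the first and the second factor of $c_ns_n$. On such products $\nabla$ acts as $1-UV$. Expand the $r$th power of $1-V=U^{-1}[(1-UV)-(1-U)]$. ∎

The next lemma is our convergence principle. It allows the evaluation point $w_n$ to lag behind the sequence $v_n$ that is updated.

**Lemma 2.3.** *Let $T$ be Lipschitz and $\nu$-strongly monotone on a real Hilbert space $\mathcal H$. Let $p\in Z\subset\mathcal H$ satisfy $\langle Tp,z-p\rangle\ge0$ for all $z\in Z$. Let $\alpha_n,\gamma_n>0$ satisfy*
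$$\sup\gamma_n<\infty,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n:=(\alpha_n/\gamma_n)^{1/2}\to0 .$$
*Let $v_n,w_n,\phi_n,\xi_n\in\mathcal H$, $R_n\ge0$ and $M_n=1+\max_{k\le n}\|w_k\|$. Suppose there are constants $L,\Lambda>0$ and $K\ge0$ with $KL\Lambda\le1/10$, and integers $1\le l_n\le n$ with $l_n\to\infty$, such that for large $n$:*

*(C1) $v_{n+1}=v_n-\gamma_n\phi_n-\alpha_n(Tw_n+\xi_n)$ and $\|\xi_n\|\le CR_n+o(1)M_n$;*

*(C2) $\|\phi_n\|\le LR_n$ and $R_n^2\le2\langle\phi_n,w_n-p\rangle-\gamma_n\|\phi_n\|^2$;*

*(C3) $\sum_{k=l_n}^n\gamma_k\le\Lambda$ and $\|v_n-w_n\|\le\ell_n+o(\varepsilon_n)M_n$, where $\ell_n=K\sum_{k=l_n}^{n-1}\gamma_kR_k$.*

*Suppose also:*

*(C4) $w_{n_j}\rightharpoonup w$ and $R_{n_j}\to0$ imply $w\in Z$.*

*Then $v_n\to p$, $w_n\to p$ and $\ell_n\to0$. If $\alpha_n=1/n$, then also $\sum_{k=n}^{2n}\gamma_kR_k^2\to0$.*

*Proof.* **Step 1: one iteration.** Put $a_n=\|v_n-p\|^2$, $\delta_n=\|v_n-w_n\|$ and $t_n=Tw_n+\xi_n$. By (C2), $R_n\le2L\|w_n-p\|$. Hence $R_n$, $\delta_n$, $\|v_n-p\|$ and $\|t_n\|$ are all $O(M_n)$. Moreover,
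$$\|v_n-p-\gamma_n\phi_n\|^2\le a_n-\gamma_nR_n^2+2L\gamma_nR_n\delta_n,$$
and
$$\begin{aligned}\langle t_n,v_n-p\rangle&=\langle Tv_n-Tp,v_n-p\rangle+\langle Tp,v_n-p\rangle+\langle Tw_n-Tv_n+\xi_n,v_n-p\rangle\\&\ge\nu a_n+\langle Tp,w_n-p\rangle-CM_n(R_n+\delta_n)-o(1)M_n^2 .\end{aligned}$$
The remaining terms in the expansion of $a_{n+1}$ are $2\alpha_n\gamma_n\langle t_n,\phi_n\rangle\le C\alpha_nM_nR_n$ and $\alpha_n^2\|t_n\|^2=o(\alpha_n)M_n^2$. Young's inequality and $\alpha_n^2/\gamma_n=o(\alpha_n)$ give
$$2LR_n\delta_n\le\tfrac14R_n^2+4L^2\delta_n^2,$$
$$C\alpha_nM_n(R_n+\delta_n)\le\tfrac14\gamma_nR_n^2+L^2\gamma_n\delta_n^2+o(\alpha_n)M_n^2 .$$
By (C3), $\gamma_n\delta_n^2\le2\gamma_n\ell_n^2+o(\alpha_n)M_n^2$. Therefore
$$a_{n+1}\le(1-2\nu\alpha_n)a_n-\tfrac12\gamma_nR_n^2+10L^2\gamma_n\ell_n^2+2\alpha_n\langle Tp,p-w_n\rangle+o(\alpha_n)M_n^2 .\tag{4}$$

**Step 2: absorbing the lag.** We have $\sum_{k=l_n}^n\alpha_k\le\Lambda\sup_{k\ge l_n}\varepsilon_k^2\to0$. Fix $N$ such that (C3), (4) and $2\nu\sum_{k=l_n}^n\alpha_k\le\frac12$ hold for $n\ge N$. Define
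$$\Pi_n=\prod_{k=N}^n(1-2\nu\alpha_k)^{-1},\qquad Q_n=\frac1{\Pi_n}\sum_{k=1}^n\Pi_k\gamma_kR_k^2,$$
with $\Pi_n=1$ for $n<N$. Then $\Pi_n\to\infty$. For $n\ge N$ we have $2\nu\alpha_n\Pi_n=\Pi_n-\Pi_{n-1}$, and $\Pi_n\le2\Pi_k$ whenever $l_n\le k\le n$. The Cauchy–Schwarz inequality gives
$$\Pi_j\ell_j^2\le2K^2\Lambda\sum_{k=l_j}^{j-1}\Pi_k\gamma_kR_k^2\qquad(j\ge N).\tag{5}$$
In particular, $\ell_{n+1}^2\le2K^2\Lambda Q_n$.

For fixed $k$, the indices $j\in[N,n]$ with $l_j\le k<j$ lie in $[l_{j^*},j^*]$, where $j^*$ is the largest of them. Their $\gamma_j$ therefore sum to at most $\Lambda$. So (5) yields
$$10L^2\sum_{j=N}^n\Pi_j\gamma_j\ell_j^2\le20(KL\Lambda)^2\Pi_nQ_n\le\tfrac15\Pi_nQ_n .$$
Multiply (4) by $\Pi_n$ and sum. Since $M_n\ge1$ is nondecreasing and $\sum_{k=N}^n\Pi_k\alpha_k\le\Pi_n/(2\nu)$, we obtain
$$a_{n+1}+\tfrac14Q_n\le\frac2{\Pi_n}\sum_{k=N}^n\Pi_k\alpha_k\langle Tp,p-w_k\rangle+o(1)M_n^2 .\tag{6}$$

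**Step 3: boundedness.** Suppose $M_n\to\infty$. The right side of (6) is at most $CM_n+o(1)M_n^2=o(M_n^2)$. Thus $\|v_{n+1}-p\|+\ell_{n+1}=o(M_n)$, and (C3) gives $\|w_{n+1}\|=o(M_{n+1})$. This is impossible, since $M_{n+1}=1+\|w_{n+1}\|$ infinitely often. So $\{M_n\}$ is bounded.

**Step 4: convergence.** Let $\eta>0$. There is $\delta>0$ such that $\langle Tp,p-w_k\rangle\le\eta$ for all large $k$ with $R_k\le\delta$. Otherwise a weakly convergent subsequence and (C4) would give $w\in Z$ with $\langle Tp,p-w\rangle\ge\eta$. By boundedness, there is a constant $C_\eta$ with
$$\langle Tp,p-w_k\rangle\le\eta+C_\eta R_k^2\quad\text{for large }k.$$
Eventually $2C_\eta\alpha_k\le\gamma_k/8$, so (6) gives $\limsup(a_{n+1}+Q_n/8)\le\eta/\nu$. Hence $a_n\to0$ and $Q_n\to0$. It follows that $\ell_n\to0$ and $w_n\to p$.

If $\alpha_n=1/n$, then $\Pi_{2n}/\Pi_n$ is bounded, and $\sum_{k=n}^{2n}\gamma_kR_k^2\le(\Pi_{2n}/\Pi_n)Q_{2n}\to0$. ∎

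## 3. Main result

We work in $\mathcal H=H_1\times H_2$. The second variable tracks $Ax$, so that an inexact value of $A$ is never passed directly to $J_2$. Accuracy is measured by
$$\operatorname{Res}(x)=\|x-J_1x\|+\|Ax-J_2Ax\|+\|x-Sx\| .$$

**Condition A.**

(A1) $A$ is bounded and linear, $B_1,B_2$ are maximal monotone, and $\Omega\neq\emptyset$.

(A2) $S$ is $\kappa$-demicontractive and $I-S$ is demiclosed at zero.

(A3) $D:H_1\to H_1$ is Lipschitz and strongly monotone.

**Condition B.**

(B1) $|\theta_n|\le\theta$ for some $\theta<\infty$.

(B2) $\gamma_n>0$ is nonincreasing, $n\gamma_n$ is nondecreasing and tends to $\infty$, and $(\nabla^i\gamma)_n=O(\gamma_nn^{-i})$ for each $i\ge1$.

(B3) $\{m_n\}$ is a nondecreasing sequence of positive integers with
$$\limsup\gamma_nm_n<c_0:=\frac{1-\kappa}{80(1+2\theta)(4+\|A\|^2)} .$$

(B4) The weights $h_n=\{h_{n,j}\}_{j\in\mathbb Z}$ are nonnegative, sum to $1$, and vanish unless $0\le j<m_n$. For each $i\ge1$, $\sum_j|(\nabla^ih_n)_j|=O(m_n^{-i})$, where the differences are taken in $j$.

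From now on $\varepsilon_n=(n\gamma_n)^{-1/2}$, except in Theorem 3.6. Conditions (B2) and (B3) give
$$m_n/n=O(\varepsilon_n^2),\qquad\text{and}\qquad\gamma_k\le2\gamma_n,\quad\varepsilon_k\le\sqrt2\,\varepsilon_n\quad\text{for }n/2\le k\le n.\tag{7}$$

**Algorithm 3.1.** The vectors $e_n^1,\dots,e_n^6$ are the unknown evaluation errors.

**Step 0.** Choose $\zeta_1\in\mathcal H$. Put $z_0=\zeta_1$ and $\zeta_k=\zeta_1$ for $k\le0$. Let $n=1$.

**Step 1.** Average and extrapolate:
$$z_n=(x_n,y_n)=\sum_jh_{n,j}\zeta_{n-j},\qquad w_n=(w_n^1,w_n^2)=z_n+\theta_n(z_n-z_{n-1}).$$

**Step 2.** Form $q_n=(Aw_n^1+e_n^1)-w_n^2$ and
$$\begin{aligned}\tilde\phi_n^1&=2w_n^1-(J_1w_n^1+e_n^2)-(Sw_n^1+e_n^3)+(A^*q_n+e_n^4),\\ \tilde\phi_n^2&=w_n^2-(J_2w_n^2+e_n^5)-q_n .\end{aligned}$$

**Step 3.** Update
$$\zeta_{n+1}=\zeta_n-\gamma_n(\tilde\phi_n^1,\tilde\phi_n^2)-\tfrac1n(Dw_n^1+e_n^6,\,0).$$
Increase $n$ by one and go to Step 1.

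Let $M_n=1+\max_{k\le n}\|w_k\|$. Call a sequence *admissible* if it is a finite sum of sequences $e$, each of which satisfies
$$\|e_n\|=o(\varepsilon_n^2)M_n\qquad\text{or}\qquad\|(\Sigma^re)_n\|=o\!\left(\frac{\varepsilon_nm_n^{r-1}}{\gamma_n}\right)M_n\ \text{ for some }r\ge1.\tag{8}$$
The order $r$ may differ between summands, and the algorithm does not use it. The factor $M_n\ge1$ lets the errors grow with the iterates.

**Remark 1.** (a) Condition (B3) requires no knowledge of $\|A\|$ or $\kappa$ if $\gamma_nm_n\to0$. When $\gamma_n\to0$, this holds for
$$m_n=\max_{k\le n}\lceil t_k/\gamma_k\rceil,\qquad\text{for any }0<t_k\to0 .\tag{9}$$

(b) Let $\psi(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\psi=0$ elsewhere. Weights proportional to $\psi((j+1)/(m_n+1))$ satisfy (B4). Indeed, these values have sum comparable to $m_n$, their $i$th differences are $O(m_n^{-i})$, and at most $m_n+i$ of the differences are nonzero.

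(c) If $m_{2n}=O(m_n)$, a fixed number of stored vectors suffices. Cut the indices into consecutive blocks, the block starting at $N$ having length $\lceil m_N/2\rceil$. Let $z_n$ be the $\psi$-weighted average of $\zeta_k$ over the last completed block, with $z_n=\zeta_n$ until one is completed. That block lies in $(n-m_n,n]$ and has length comparable to $m_n$, so (B4) holds.

We first show that the averaging removes the oscillating part of the errors.

**Lemma 3.2.** *Assume Condition B. Let $e$ be admissible, and let $\{c_n\}$ be $\{\gamma_n\}$ or $\{1/n\}$. Then $c_ne_n=d_{n+1}-d_n+d_n'$, where $d_n=0$ for $n\le1$ and*
$$\|d'_n\|=o(1/n)M_n,\qquad\Big\|\sum_jh_{n,j}d_{n-j}\Big\|=o(\varepsilon_n)M_n .\tag{10}$$

*Proof.* By linearity we may assume (8). For both choices of $c$ we have $(\nabla^ic)_n=O(\gamma_nn^{-i})$ for all $i\ge0$. In the first case of (8), take $d=0$ and $d_n'=c_ne_n$.

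In the second case, apply Lemma 2.2 with $s=\Sigma^re$. Then
$$\|u_n^i\|=o(\varepsilon_nm_n^{r-1}n^{-i})M_n .$$
Put $d_{n+1}=\sum_{i<r}(\nabla^{r-1-i}u^i)_n$ and $d'_n=u_n^r$. The bound on $d_n'$ follows from $m_n=o(n)$. Since $\nabla$ commutes with convolution,
$$\sum_jh_{n,j}d_{n-j}=\sum_{i<r}\sum_j(\nabla^{r-1-i}h_n)_j\,u^i_{n-1-j}.$$
For large $n$, only indices $n-1-j\in[n/2,n]$ contribute. By (B4), (7) and the monotonicity of $m_n$ and $M_n$, the $i$th term has norm $o(\varepsilon_n(m_n/n)^i)M_n$. ∎

For $z=(x,y)\in\mathcal H$ define
$$\begin{aligned}\Phi(z)&=\big(2x-J_1x-Sx+A^*(Ax-y),\ 2y-J_2y-Ax\big),\\ Tz&=\big(Dx+A^*(Ax-y),\ y-Ax\big),\\ R(z)^2&=\tfrac{1-\kappa}2\big(\|x-J_1x\|^2+\|x-Sx\|^2+\|y-J_2y\|^2+\|Ax-y\|^2\big).\end{aligned}$$
Put $Z=\{(x,Ax):x\in\Omega\}$, $p=(\hat x,A\hat x)$ and $L^2=2(4+\|A\|^2)/(1-\kappa)$.

**Lemma 3.3.** *Assume Condition A.*

*(i) $T$ is Lipschitz and strongly monotone, and $\langle Tp,z-p\rangle\ge0$ for $z\in Z$.*

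*(ii) For all $z=(x,y)$ we have $\langle\Phi(z),z-p\rangle\ge R(z)^2$, $\|\Phi(z)\|\le LR(z)$ and $\operatorname{Res}(x)\le CR(z)$.*

*(iii) If $z^j\rightharpoonup z$ and $R(z^j)\to0$, then $z\in Z$.*

*Proof.* (i) Clearly $T$ is Lipschitz. If $D$ is $\nu_0$-strongly monotone and $z-z'=(u,v)$, then
$$\langle Tz-Tz',z-z'\rangle\ge\nu_0\|u\|^2+\|Au-v\|^2 .$$
Strong monotonicity follows from $\|v\|^2\le2\|A\|^2\|u\|^2+2\|Au-v\|^2$. Since $Tp=(D\hat x,0)$, the last claim is (2).

(ii) We have
$$\langle\Phi(z),z-p\rangle=\langle x-J_1x,x-\hat x\rangle+\langle x-Sx,x-\hat x\rangle+\langle y-J_2y,y-A\hat x\rangle+\|Ax-y\|^2 .$$
The first bound follows from (3) and the firm nonexpansiveness of $I-J_i$. The second follows by Cauchy–Schwarz from
$$\|\Phi(z)\|\le\|x-J_1x\|+\|x-Sx\|+\|y-J_2y\|+\sqrt{1+\|A\|^2}\,\|Ax-y\| .$$
The third follows from $\|(I-J_2)Ax\|\le\|(I-J_2)y\|+\|Ax-y\|$.

(iii) Use the weak continuity of $A$ and the demiclosedness of $I-J_1$, $I-J_2$ and $I-S$. ∎

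**Lemma 3.4.** *Assume Conditions A and B, and let $e^1,\dots,e^6$ be admissible. Put $\alpha_n=1/n$, $\phi_n=\Phi(w_n)$ and $R_n=R(w_n)$. There is a sequence $\{v_n\}$ satisfying (C1)–(C3) with*
$$l_n=\max\{1,n-m_n\},\qquad K=(1+2\theta)L,\qquad\Lambda=4c_0 .$$
*Moreover, $\|z_n-v_n\|\le\ell_n+o(\varepsilon_n)M_n$.*

*Proof.* Step 2 gives
$$(\tilde\phi_n^1,\tilde\phi_n^2)=\phi_n+(A^*e_n^1-e_n^2-e_n^3+e_n^4,\ -e_n^1-e_n^5).$$
Sums and bounded linear maps preserve admissibility. By Lemma 3.2, the total error subtracted in Step 3 has the form $d_{n+1}-d_n+d_n'$, with (10). Put $v_n=\zeta_n+d_n$. Then
$$v_{n+1}=v_n-\gamma_n\phi_n-\tfrac1n(Dw_n^1,0)-d_n' .\tag{11}$$
This is (C1) with $\xi_n=(Dw_n^1,0)-Tw_n+nd_n'$, because $\|(Dw_n^1,0)-Tw_n\|\le C\|Aw_n^1-w_n^2\|$. Eventually $\gamma_nL^2\le c_0L^2\le1$, so Lemma 3.3(ii) gives (C2).

Let $n$ be large, so that $l_n=n-m_n\ge n/2$. By (10), each of $z_n$ and $z_{n-1}$ is within $o(\varepsilon_n)M_n$ of a convex combination of $v_{l_n},\dots,v_n$. By (11) and (7),
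$$\sum_{k=l_n}^{n-1}\|v_{k+1}-v_k\|\le L\sum_{k=l_n}^{n-1}\gamma_kR_k+O(\varepsilon_n^2)M_n .$$
Consequently
$$\max\{\|z_n-v_n\|,\|z_{n-1}-v_n\|\}\le L\sum_{k=l_n}^{n-1}\gamma_kR_k+o(\varepsilon_n)M_n .$$
The norm $\|w_n-v_n\|$ is at most $1+2\theta$ times this maximum. Finally, $\sum_{k=l_n}^n\gamma_k\le2(m_n+1)\gamma_n\le4c_0$. This proves (C3) and the last claim. ∎

We can now prove the main theorem.

**Theorem 3.5.** *Assume Conditions A and B, and let the six error sequences in Algorithm 3.1 be admissible. Then $x_n$ and $w_n^1$ converge strongly to the solution $\hat x$ of (2), and*
$$\frac1n\sum_{k=n}^{2n}\operatorname{Res}(w_k^1)^2=o\Big(\frac1{n\gamma_n}\Big).\tag{12}$$

*Proof.* The constants in Lemma 3.4 satisfy $KL\Lambda=4(1+2\theta)L^2c_0=1/10$. Lemmas 3.3 and 3.4 thus verify all hypotheses of Lemma 2.3. Hence $v_n\to p$, $w_n\to p$ and $\ell_n\to0$, and Lemma 3.4 gives $z_n\to p$.

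Also $\sum_{k=n}^{2n}\gamma_kR_k^2\to0$. Since $\gamma_k\ge\gamma_n/2$ for $n\le k\le2n$, and $\operatorname{Res}(w_k^1)\le CR_k$, we obtain (12). ∎

**Corollary 1.** *Let $0<\eta_n\to0$. There are $\gamma_n$, $m_n$ and $h_n$, depending only on $\{\eta_n\}$, with the following property. Under Condition A and (B1), Algorithm 3.1 gives $x_n\to\hat x$ whenever each error sequence has Cesàro means of some order with norm $O(\eta_n)$.*

*Proof.* Choose positive integers $N_j$ with $N_{j+1}\ge2N_j$ and $\eta_n\le e^{-j}$ for $n\ge N_j$. Put
$$\gamma(t)=\sum_{j\ge1}\frac1{t+N_j},\qquad\gamma_n=\gamma(n).$$
Then $\gamma(t)$ decreases to $0$, $t\gamma(t)$ increases to $\infty$, and $|\gamma^{(i)}(t)|\le i!\,\gamma(t)t^{-i}$. So (B2) holds. Define $m_n$ by (9) with $t_k=\varepsilon_k$, and take the weights of Remark 1(b). Since $m_n\ge\varepsilon_n/\gamma_n$ and $1/\gamma_n=n\varepsilon_n^2$,
$$\varepsilon_nm_n^{r-1}/\gamma_n\ge n^r\varepsilon_n^{3r}.$$
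For $N_j\le n<N_{j+1}$ we have $n\gamma_n\le j+2$. Hence $\eta_n\varepsilon_n^{-3r}\le e^{-j}(j+2)^{3r/2}\to0$ for every $r$. The errors therefore satisfy (8), and Theorem 3.5 applies. ∎

**Corollary 2.** *Assume Condition A and (B1). Let $r\ge1$, $0\le\sigma<r$ and*
$$b=\frac{r-\sigma}{2r+1}.$$
*Take $\gamma_n=n^{2b-1}$, $m_n=\lceil c/\gamma_n\rceil$ with $0<c<c_0$, and weights satisfying (B4). If $\|(\Sigma^re^i)_n\|=o(n^\sigma)$ for $i=1,\dots,6$, then*
$$x_n\to\hat x\qquad\text{and}\qquad\min_{k\le n}\operatorname{Res}(w_k^1)=o(n^{-b}).$$
*For $r=1$ one may take $m_n=1$ instead. For $r\ge2$ one may take (9) with $t_k=1/\log(k+1)$, provided the $r$-fold sums are $o(n^\sigma/\log^{r-1}n)$. These two choices use neither $\|A\|$ nor $\kappa$.*

*Proof.* Here $0<b<1/2$, Condition B holds, and $\varepsilon_n=n^{-b}$. The quantity $\varepsilon_nm_n^{r-1}/\gamma_n$ has order $n^{r-(2r+1)b}=n^\sigma$. For the last choice of $m_n$ it has order at least $n^\sigma/\log^{r-1}n$. Apply Theorem 3.5. ∎

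We next return to Algorithm 1.1, keeping its self-adaptive stepsize.

**Theorem 3.6.** *Assume Condition A with $\kappa=0$ and $D=G-\beta f$ as in Section 1. In Algorithm 1.1 replace $Su_n$ by $Su_n+e_n$. Put $s=\Sigma e$ and $\gamma_n=1-\beta_n$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $\theta_n\ge0$,*
$$\inf\beta_n>0,\qquad\inf\rho_n(4-\rho_n)>0,\qquad\sum\alpha_n=\infty,\qquad\alpha_n/\gamma_n\to0,$$
*and*
$$\gamma_n\theta_n\|x_n-x_{n-1}\|+\gamma_n^3\|s_{n-1}\|^2+\big(|\gamma_{n+1}-\gamma_n|+|\alpha_{n+1}-\alpha_n|\big)\|s_n\|=o(\alpha_n).\tag{13}$$
*Then $x_n\to\hat x$. The case $e_n=0$, $\limsup\beta_n<1$ gives [1, Theorem 3.5].*

*Proof.* We apply Lemma 2.3 in $H_1$ with $T=D$, $Z=\Omega$, $p=\hat x$, $K=0$, $\Lambda=1$, $l_n=n$ and $\varepsilon_n^2=\alpha_n/\gamma_n$. Put $\phi_n=w_n-Su_n$ and $t_n=w_n-\tau_nF(w_n)$.

Firm nonexpansiveness gives $\langle F(w_n),w_n-p\rangle\ge2g(w_n)$, and the definition of $\tau_n$ gives $\tau_n^2\|F(w_n)\|^2\le\rho_n\tau_ng(w_n)$. Thus
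$$\|Su_n-p\|^2\le\|u_n-p\|^2\le\|w_n-p\|^2-(4-\rho_n)\tau_ng(w_n)-\|t_n-u_n\|^2 .$$
It follows that
$$\begin{aligned}R_n^2&:=2\langle\phi_n,w_n-p\rangle-\gamma_n\|\phi_n\|^2=\beta_n\|\phi_n\|^2+\|w_n-p\|^2-\|Su_n-p\|^2\\&\ge\beta_n\|\phi_n\|^2+(4-\rho_n)\tau_ng(w_n)+\|t_n-u_n\|^2 .\end{aligned}$$
This proves (C2).

Along a subsequence with $R_n\to0$ and $w_n\rightharpoonup w$, these estimates show that $t_n-w_n$, $t_n-J_1t_n$ and $u_n-Su_n$ tend to $0$. Also
$$\rho_ng(w_n)^2=\tau_ng(w_n)\big(\|F(w_n)\|^2+\|(I-J_1)w_n\|^2\big)\to0 .$$
This identity remains valid when the bracket vanishes, since $F(w_n)=0$ forces $g(w_n)=0$. Demiclosedness now gives $w\in\Omega$, which is (C4).

Finally put $E_n=\gamma_nI-\alpha_nG$ and $v_n=x_n-E_ns_{n-1}$. Substitution gives the recursion in (C1) with
$$\xi_n=-G\phi_n+\beta(f(w_n)-f(x_n))+\alpha_n^{-1}\big[\gamma_n(x_n-w_n)+(E_{n+1}-E_n)s_n\big].$$
By (13), $\|x_n-w_n\|=o(\varepsilon_n^2)$, $\|\xi_n\|\le CR_n+o(1)$ and $\|v_n-w_n\|=o(\varepsilon_n)$. So (C1) and (C3) hold. Hence $w_n\to\hat x$ and $x_n\to\hat x$. ∎

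To see that Corollaries 1 and 2 are sharp, take $H_2=H_1$, $A=D=I$ and $B_1=B_2=0$, all known exactly. Then $\Omega=\operatorname{Fix}(S)$ and $\operatorname{Res}(x)=\|x-Sx\|$. A *deterministic method* is any rule that chooses a query $w_n\in H_1$ and an output $x_n\in H_1$ from the earlier answers $Sw_k+e_k$, $k<n$.

**Theorem 3.7.** *(i) For every deterministic method on $\mathbb R$, there are a nonexpansive $S$ with fixed points and errors $e_n\to0$ such that $\{x_n\}$ does not converge to a fixed point of $S$.*

*(ii) Let $r,\sigma,b$ be as in Corollary 2, and let $0<\omega_n\to0$. For every deterministic method on $\ell^2$, there are errors with $\|(\Sigma^re)_n\|=o(n^\sigma)$ and a quasi-nonexpansive $S$, with $I-S$ demiclosed at zero and a fixed point in the unit ball, such that*
$$\min_{k\le n}\min\{\operatorname{Res}(w_k),\operatorname{Res}(x_k)\}\ge\omega_nn^{-b}\quad\text{for infinitely many }n.$$

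*Proof.* (i) Suppose a method always succeeds. Let $S_tx=P_{[-1,1]}x+t$. For $t\ne0$ its only fixed point is $t+\operatorname{sign}t$. Put $t_j=(-1)^j/j$ and $n_0=0$.

After time $n_{j-1}$, answer with the exact values of $S_{t_j}$. If continued forever, this would be a run for $S_{t_j}$ with finitely many nonzero errors. So there is $n_j>n_{j-1}$ with $(-1)^jx_{n_j}>1$, and we then pass to $j+1$. The resulting answers form a run for $S_0$ with errors tending to zero. Its outputs diverge, a contradiction.

(ii) **The schedule.** Put $\chi=1-\sigma/r=2b+b/r\in(0,1]$. Choose integers $0=N_0<N_1<\cdots$ with $\omega_{N_i}\le2^{-i}$ for $i\geq1$, and let $K_i=\lceil N_i^{2b}\rceil$. Split the integers in $(N_{i-1},N_i]$ into the nonempty level sets of $n\mapsto\lceil K_i(n/N_i)^\chi\rceil$. There are at most $K_i$ of these intervals, and we give each the amplitude $2^{-i}N_i^{-b}$.

List all the intervals in order as $I_1,I_2,\dots$, with amplitudes $a_1\ge a_2\ge\cdots$. Then $\sum a_j^2\le2\sum_{i\ge1}4^{-i}<1$. If $n\in I_j\subset(N_{i-1},N_i]$ and $m=\min I_j$, concavity gives
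$$\chi n^{\chi-1}(n-m)\le n^\chi-m^\chi\le N_i^\chi/K_i\le N_i^{b/r}.$$
Therefore
$$a_j(n-m+1)^r\le(1+1/\chi)^r\,2^{-i}n^\sigma .\tag{14}$$

**The mapping.** For an orthonormal sequence $\{u_j\}$ and $0\le J\le\infty$, put
$$\varphi_J(x)=\sup\big(\{0\}\cup\{a_j-\langle x,u_j\rangle:j\le J\}\big).$$
A positive supremum is attained, because the terms tend to zero. Let $S_Jx=x$ if $\varphi_J(x)=0$. Otherwise let $S_Jx=x+\varphi_J(x)u_j$, where $j$ is the least maximizing index.

Put $S=S_\infty$. It fixes $\sum a_ju_j$, which lies in the unit ball. If $Sx\ne x$, then $Sx$ is the projection of $x$ onto a half-space containing $\operatorname{Fix}(S)$. So $S$ is quasi-nonexpansive. The function $\|x-Sx\|=\varphi_\infty(x)$ is weakly lower semicontinuous, so $I-S$ is demiclosed at zero.

**The run.** We construct $\{u_j\}$ and $s=\Sigma^re$ inductively. Suppose that $u_1,\dots,u_{j-1}$ are defined, together with $s_n$ and the run for $n<m=\min I_j$. Let $\bar s$ equal $s$ before $m$ and zero from $m$ on. For $n\in I_j$, answer the query $w_n$ with
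$$S_{j-1}w_n+(\nabla^r\bar s)_n .\tag{15}$$
Then choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all $w_k,x_k$ with $k\le\max I_j$. Put $g_n=S_{j-1}w_n-S_jw_n$ on $I_j$ and $g_n=0$ elsewhere. Define $s_n=(\Sigma^rg)_n$ for $n\in I_j$.

Up to the index $\max I_j$ we have $s=\bar s+\Sigma^rg$. Hence $e_n=(\nabla^r\bar s)_n+g_n$ on $I_j$, and (15) equals $S_jw_n+e_n$. For $n\in I_j$ and $k\ge j$ we have $a_k-\langle w_n,u_k\rangle=a_k\le a_j$, so $S_jw_n=Sw_n$. Thus the answers form a run for $S$ with errors $e$.

Let $n\in I_j$. If $\varphi_{j-1}(w_n)\ge a_j$, then $g_n=0$. Otherwise $S_{j-1}$ and $S_j$ both move $w_n$ by at most $a_j$. In either case $\|g_n\|\le2a_j$. Hence $\|s_n\|\le2a_j(n-m+1)^r$, which is $o(n^\sigma)$ by (14).

Finally, let $I_j$ end at $N_i$. Every query and output up to time $N_i$ is orthogonal to $u_j$. Its residual is therefore at least $a_j=2^{-i}N_i^{-b}\ge\omega_{N_i}N_i^{-b}$. ∎

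**Remark 2.** Part (ii) concerns quasi-nonexpansive mappings and arbitrary errors with the stated sums. It does not exclude faster rates on smaller classes, such as the nonexpansive stochastic setting of [20].

## 4. Applications

### 4.1. Split feasibility problem with random data

Let $B_1,B_2$ be the normal cone operators of nonempty closed convex sets $C_1\subset H_1$ and $C_2\subset H_2$. Then $J_i=P_{C_i}$, and (1) asks for $x\in C_1$ with $Ax\in C_2$. The following result covers this case and holds for general $B_1,B_2$.

**Theorem 4.1.** *Assume Condition A and (B1), with $H_1,H_2$ separable and $S$ Borel. Take $\gamma_n=(1+\log n)/n$ and $m_n=1$. Suppose each sequence $\{e_n^i/M_n\}$ is a martingale difference sequence bounded in $L^t$, for some $t\in(1,2]$. Then Algorithm 3.1 gives $\|x_n-\hat x\|\to0$ almost surely.*

*Proof.* Let $X_n=\sum_{k\le n}e_k^i/M_k$. Hilbert-valued martingales satisfy
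$$\mathbb E\max_{k\le n}\|X_k\|^t\le C_t\sum_{k\le n}\mathbb E\|X_k-X_{k-1}\|^t$$
by [16] and Doob's inequality. Fix $a\in(1/t,1)$. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$ give $\max_{k\le n}\|X_k\|=O(n^a)$ almost surely. Since $M_n$ is nondecreasing, summation by parts gives
$$\|(\Sigma e^i)_n\|\le2M_n\max_{k\le n}\|X_k\|=O(n^a)M_n .$$
As $\varepsilon_n/\gamma_n=n(1+\log n)^{-3/2}$, condition (8) holds almost surely. Apply Theorem 3.5 to each such run. ∎

For example, let the initial point and the parameters be deterministic. Replace $A$ and $A^*$ at step $n$ by $A_n$ and $(A_n')^*$, where all $A_n,A_n'$ are independent copies of a random operator with mean $A$ and $\mathbb E\|A_n\|^t<\infty$. Then $e_n^1=(A_n-A)w_n^1$ and $e_n^4=(A_n'-A)^*q_n$. The hypothesis holds because $\|q_n\|\le(1+\|A_n\|)M_n$.

### 4.2. Split minimization problem with rounded evaluations

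Let $B_i=\partial\varphi_i$, where $\varphi_i$ is proper, convex and lower semicontinuous on $\mathbb R^{d_i}$. Then $J_i$ is a proximity operator, and (1) asks for a minimizer $x$ of $\varphi_1$ such that $Ax$ minimizes $\varphi_2$.

Suppose every evaluation must be reported as an integer vector. The sum $(\Sigma^re^i)_n$ equals $e_n^i$ plus terms fixed by the past. So the reported vector can always be chosen to make every coordinate of this sum at most $1/2$ in absolute value. This is Sigma–Delta rounding of order $r$; compare [7].

**Theorem 4.2.** *Assume Condition A and (B1), and round all six evaluations in this way. For each $0<b<r/(2r+1)$, there are parameters independent of the operators for which $x_n\to\hat x$ and $\min_{k\le n}\operatorname{Res}(w_k^1)=o(n^{-b})$.*

*Proof.* The $r$-fold sums are bounded, and $\sigma=r-(2r+1)b>0$. Apply the last part of Corollary 2. ∎

## 5. Examples

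**Example 5.1.** Let $H_1=H_2=\mathbb R$, $A=G=I$, $B_1=B_2=0$, $f=0$ and $Sx=\min\{x,0\}$, so that $\hat x=0$. Run Algorithm 1.1 with $\theta_n=0$ and the error $(-1)^n$ in $J_1$. With $\gamma_n=1-\beta_n$,
$$x_{n+1}-x_n=-\gamma_nx_n+(\gamma_n-\alpha_n)\min\{x_n+(-1)^n,0\}.$$
Let $\alpha_n=o(\gamma_n)$ and $\sum\alpha_n=\infty$, and suppose $x_n\to0$. The increment is then $-\gamma_n(1+o(1))$ for odd $n$ and $o(\gamma_n)$ for even $n$. This is impossible if $\liminf\gamma_n>0$, as in [1]. It is also impossible if $\gamma_n$ is nonincreasing, since the increments would sum to $-\infty$. So Algorithm 1.1 misses $\hat x$ even with decreasing relaxation. Algorithm 3.1 converges to $\hat x$ by Corollary 1 with $\eta_n=1/n$.

**Example 5.2.** Assume Condition A and (B1). Let each error be a finite sum of sequences $n^k\cos(n\omega)u$, where $k\ge0$ is an integer, $0<\omega\le\pi$ and $u$ is a fixed vector. The operator $\nabla$ is bijective on the two-sided sequences $P(n)e^{\mathrm in\omega}$ with $\deg P\le k$. Hence, for every $r$, each summand differs in finitely many terms from a sequence whose $r$-fold sums are $O(n^k)$.

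Fix $b\in(0,1/2)$. Take $\gamma_n=n^{2b-1}$, $m_n=\lceil\gamma_n^{-1/2}\rceil$ and the weights of Remark 1(b). Then $n^k=o(\varepsilon_nm_n^{r-1}/\gamma_n)$ for large $r$, so the errors are admissible. Theorem 3.5 gives $x_n\to\hat x$ and a best residual $o(n^{-b})$. This holds however large the degrees $k$ are, and without knowledge of them, of the frequencies or of $\|A\|$.

## 6. Conclusion

Under Condition A, the selected solution of the split variational inclusion and fixed point problem can be approximated in norm from evaluations that are accurate only in Cesàro mean. The order of the means need not be known. A bound on their decay must be prescribed, although it may tend to zero arbitrarily slowly. For errors whose $r$-fold sums are $o(n^\sigma)$, $0\le\sigma<r$, the parameters of Corollary 2 attain the best residual exponent available to deterministic methods in $\ell^2$, namely $(r-\sigma)/(2r+1)$.
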